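# The Price of Keeping Latency Promises: Nearly Tight Bounds for Small Edge SLA Leases under Convex Load-Dependent Delays

Claude

*Autonomous unpublished manuscript*

***Abstract*—Online markets for edge Service-Level Agreements (SLAs) obtain logarithmic competitive ratios by treating each link's delay as a constant. When delay grows with load, every admission slows down leases that have already been sold. This paper determines the cost of this effect, up to polylogarithmic factors, for small single-source leases and every convex delay curve.**

**Let $H$ bound the work-weighted number of resources a lease uses, and let the provider break at most an $\epsilon$ fraction of the volume it admits. We define an explicit quantity $\Lambda$, the *headroom* of a curve. It satisfies $\Lambda\le\min\{H,\epsilon^{-1/2}\}$, with equality for linear delays. We give a randomized mechanism, truthful in the bids, whose ratio is $\Lambda$ times logarithms of $H$ and of the known ranges of values, durations and delay slacks. Conversely, for every convex curve, every randomized algorithm has ratio $\Omega(\Lambda/\log^6\Lambda)$ when requests dictate their resources. For $\epsilon=0$, we prove $\Omega(\Lambda/\log^2\Lambda)$ in polynomial-size directed networks where the provider chooses the routes. Firm latency promises can therefore cost a polynomial factor, while breaking a constant fraction of them restores a polylogarithmic ratio.**

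***Index Terms*—Edge Computing, Admission Control, Load-Dependent Delay, Competitive Analysis, Network Economics**

## I. Introduction

A real-time application buys an SLA to protect itself from congestion. Yu *et al.* [1] proposed EA-Market, in which an application owner (AO) states a demand, a delay bound and a bid, and the edge provider (EP) chooses the resources. For small demands and bounded values, their mechanism is truthful and has a logarithmic competitive ratio.

In that model, congestion never affects delay. A path that meets a delay bound when a lease is sold continues to meet it until a capacity is exceeded. Shared links and servers, however, slow down well before they are full. Each admitted lease then imposes an end-to-end constraint on all future admissions, and a rejected request imposes none. The online algorithm and the offline optimum thus face different constraints, and the feasible region is not convex.

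This paper asks how much welfare an online EP must give up to keep its latency promises. We consider single-source requests and convex, nondecreasing delay curves. The EP may break an $\epsilon$ fraction of its admitted volume, and $\epsilon=0$ means that all promises are *firm*. The answer is the headroom $\Lambda$ of Definition 4, illustrated in Table I.

**TABLE I: Headroom for size bound $H$, queueing-delay budget $\sigma$ and tolerance $\epsilon$**

| Queueing delay at load $x$ | Headroom $\Lambda$ |
|---|---|
| $0$ up to a capacity, then $\infty$, as in [1] | $1$ |
| $x^\alpha$ with $\alpha\ge1$ | $\min\{H^{1/\alpha},\epsilon^{-1/(\alpha+1)}\}$ |
| M/M/1 curve $x/(1-x)$, with $\epsilon=0$ | $(H+\sigma)/(1+\sigma)$ |
| Any convex curve | at most $\min\{H,\epsilon^{-1/2}\}$ |

We make three contributions.

- We give a polynomial-time mechanism that is truthful in the bids for every outcome of its coins. For small demands and known parameter ranges, its ratio is $\Lambda$ times a product of logarithms (Theorems 1 and 2). Kept leases meet their delay bounds exactly.
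- We show that firm promises force ratio $\Omega(\Lambda/\log^2\Lambda)$ for every convex curve, in directed networks where requests name only their endpoints (Theorem 3). For linear delays, this is polynomial in the network size, even with equal values and arbitrarily small demands.
- We prove the bound $\Omega(\Lambda/\log^6\Lambda)$ for every convex curve and every $\epsilon$, on one edge node with many resource types (Theorem 4).

Sec. II reviews earlier work and Sec. III gives the model. Sec. IV develops the mechanism, Sec. V proves the lower bounds, and Sec. VI concludes.

## II. Background and Related Work

### A. Online Admission with Fixed Delays

Exponential resource prices are due to Awerbuch, Azar and Plotkin [2]. EA-Market combines them with delay-constrained routing [1]. Logarithmic ratios are tight for fractional online packing [3], [4]. With small items and equal values, even free revocation leaves a nearly logarithmic lower bound [5]. The polynomial routing lower bounds of [6] concern requests that fill a link, whereas ours use arbitrarily small requests.

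We borrow random selection of a request class from [7]. Random prices for truthful online admission appear in [8], and budgets for dropping an $\epsilon$ fraction of jobs appear in scheduling [9].

### B. Load-Dependent Delays

The classical way to guarantee an end-to-end bound is to divide it among the hops [10], [11]. An equal division turns delay bounds into capacities, so the upper bound for $\epsilon=0$ is unsurprising. Theorem 3 shows that its loss is nearly unavoidable.

Offline flows with load-dependent delay constraints are studied in [12], [13]. Liu, Zeng and Chen [14] control maximum delay offline by controlling average delay and deleting the slowest flow. The online results of [15], [16] charge for aggregate congestion without protecting individual requests. Online wireless admission [17] does protect individual requests, using geometric structure. Packet scheduling with deadlines [18] is a different model, in which the algorithm controls each queue. We know of no earlier characterization of the competitive ratio for our problem.

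Evaluating costs at an inflated load follows [16]. Lemma 3 compares online and offline loads in the manner of [19]. The aim of finding one worst-case quantity per curve follows [20].

## III. System Model

### A. Edge Network Model

The network is a directed graph with access points (APs) and edge nodes. Each edge node has $K$ types of computing resources. Let $\mathcal E$ contain all links and all computing resources.

At load $x$, resource $e$ has delay $d_e+q_e(x)$, where $d_e\ge0$. The *curve* $q_e:[0,\infty)\to[0,\infty]$ is convex, nondecreasing and finite near $0$, with $q_e(0)=0$. Infinite values express capacities. Convexity gives

$$q_e(cx)\ge c\,q_e(x)\qquad\text{for all }c\ge1.\tag{1}$$

### B. Application Model

Request $j$ specifies a source AP, a set of acceptable edge nodes, a rate $B_j$ and a delay bound $D_j$. A unit of its data needs work $r^j_k$ of type $k$, in units such that every nonzero $r^j_k$ is at least $1$.

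The request arrives at time $t_j$ and asks for service during $[t_j,t_j+T_j)$. Simultaneous arrivals are presented one by one. Its *volume* is $B_jT_j$, its private value is $v_j$, and its bid is $\gamma_j$. As in [1], only the bid is strategic.

### C. SLA Provisioning Model

**Definition 1.** *A **scheme** $\psi$ for request $j$ is a simple path from its source to an acceptable edge node. Its weight $w_e$ is $1$ on the links of the path, $r^j_k$ on that node's type-$k$ resource, and $0$ elsewhere. It adds load $B_jw_e$ to resource $e$. Its **slack** is $\sigma(\psi)=D_j-\sum_ew_ed_e$.* □

Under loads $(x_e)$, the scheme meets its delay bound if

$$\sum\nolimits_e w_e\,q_e(x_e)\le\sigma(\psi).\tag{2}$$

Such sums range over resources of positive weight. The EP knows a bound $H\ge1$ on the *size* $\sum_ew_e$ of every scheme with nonnegative slack.

## IV. Online Mechanism Design

### A. Online Mechanism Preliminaries

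The EP admits or rejects each request on arrival, and may cut off an admitted lease later. A lease is *kept* if it is served and satisfies (2) throughout its term. Otherwise it is *broken*. Social welfare is the total value of the kept leases. An AO's utility is her value if her lease is kept, minus her payment.

**Definition 2.** *For $\epsilon\in[0,1]$, a mechanism is **$\epsilon$-reliable** if, on every input, its expected broken volume is at most $\epsilon$ times its expected admitted volume.* □

**Definition 3.** *An **offline solution** assigns fractions $f_{j\psi}\ge0$ with $\sum_\psi f_{j\psi}\le1$ for each $j$. Under the resulting loads, every pair with $f_{j\psi}>0$ must satisfy (2) throughout its term. Its welfare is $S(f)=\sum_{j,\psi}f_{j\psi}v_j$. A mechanism is **$c$-competitive** against $f$ if its expected welfare is at least $S(f)/c$.* □

Our mechanism meets the reliability condition on every run. Our lower bounds use only integral offline solutions. Logarithms are base two.

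### B. Headroom

**Definition 4.** *For $\sigma>0$, the **headroom** $\Lambda(q,\sigma,H,\epsilon)$ is the supremum of $y/x$ over all $0<x\le y$ such that*

$$q(x)\ge\sigma/H,\qquad q(y)\le\sigma,\qquad x\,q(x)\ge\epsilon\,y\,q(y).\tag{3}$$

*It is $1$ if there is no such pair.* □

**Explanation:** Load $y$ is tolerable on one resource, while load $x$ already exhausts the slack on $H$ resources. By Little's law, $xq(x)$ is the amount of queued work. The last condition says that reducing the load from $y$ to $x$ leaves at least an $\epsilon$ fraction of that work.

By (1), $q(y)/q(x)\ge y/x$. Hence (3) implies $y/x\le H$ and $(y/x)^2\le1/\epsilon$. This proves the last row of Table I, and the other rows follow by substitution.

### C. Online Auction for Edge Provisioning

The EP knows range parameters $F,T,\Delta\ge1$ and $\sigma_0>0$. For the rest of this section, $\Lambda$ denotes any known upper bound on $\Lambda(q_e,\sigma,H,\epsilon)$ over all $e$ and all $\sigma\in[\sigma_0,\Delta\sigma_0]$. Set

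$$A=16\Lambda,\qquad p=\lceil\log H\rceil+5,\qquad \kappa=256A(p+1).$$

**Assumption 1.** *Every request has $1\le v_j/(B_jT_j)\le F$ and $1\le T_j\le T$.* □

**Assumption 2.** *Every pair $(j,\psi)$ used by the offline solution satisfies $\sigma_0\le\sigma(\psi)\le\Delta\sigma_0$ and $\sum_ew_eq_e(\kappa B_jw_e)\le\sigma(\psi)$.* □

The last condition says that $\kappa=O(\Lambda\log 2H)$ copies of the request would fit in an empty network. It is the counterpart of the small-demand assumption in [1].

Algorithm 1 selects a price, a duration class and a slack level, and divides the selected requests into batches.

**Algorithm 1: Online Leasing Mechanism**

1. Draw $\pi$, $\tau$ and $\sigma/\sigma_0$ uniformly from the powers of two in $[1,F]$, $[1,T]$ and $[1,\Delta]$, respectively. Draw $\theta$ uniformly from $\{0,1,2\}$. All draws are independent.
2. When request $j$ arrives, let $i=\lfloor t_j/\tau\rfloor$.
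3. Reject $j$ if $\gamma_j<\pi B_jT_j$, or $T_j\notin[\tau,2\tau)$, or $i\not\equiv\theta\pmod 3$.
4. Otherwise pass $j$ to a separate copy of Algorithm 2 for batch $i$.
5. At the end of the term, charge $\pi B_jT_j$ if the lease was kept, and $0$ otherwise.

All requests of batch $i$ are active when its last request arrives, and all end by time $(i+3)\tau$. Different batches therefore never overlap.

### D. Admission within a Batch

We test a request against loads inflated by the factor $A$. Since a curve may rise abruptly, we first smooth it. For $1\le i\le p$, let $c_{e,i}=\sup\{x:q_e(x)\le2^{-i}\sigma\}\in(0,\infty]$. Define the *toll*

$$\phi_e(x)=\max\Big\{2^{-p}\sigma,\ \max_{1\le i\le p}2^{1-i}\sigma\min\{1,(Ax/c_{e,i})^p\}\Big\}.$$

**Lemma 1.** *The toll is nondecreasing, satisfies $\phi_e(cx)\le c^p\phi_e(x)$ for $c\ge1$, and obeys*

$$\min\{\sigma,q_e(Ax)\}\le\phi_e(x)\le2^{-p}\sigma+q_e(4Ax).\tag{4}$$

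*Proof.* Every term in the maximum has the first two properties.

The left inequality is immediate if $q_e(Ax)\le2^{-p}\sigma$. Otherwise, take the least $i\ge1$ with $q_e(Ax)>2^{-i}\sigma$. Then $Ax\ge c_{e,i}$, so $\phi_e(x)\ge2^{1-i}\sigma\ge\min\{\sigma,q_e(Ax)\}$.

For the right inequality, consider term $i$. If $2Ax\le c_{e,i}$, it is at most $2^{-p}\sigma$. Otherwise it is at most $2^{1-i}\sigma<2q_e(2Ax)\le q_e(4Ax)$. □

**Algorithm 2: Batch Admission**

1. Start with $x_e=0$ for all $e$.
2. For request $j$, find a scheme of slack at least $\sigma$ whose toll $\sum_ew_e\phi_e(x_e+B_jw_e)$ is within a factor $2$ of the minimum over such schemes.
3. If there is no such scheme, or its toll exceeds $\sigma/4$, reject $j$.
4. Otherwise admit $j$ on this scheme and add $B_jw_e$ to each $x_e$.

The counters never decrease, so the analysis holds whether or not broken leases are cut off.

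### E. Analysis of the Online Mechanism

Fix a batch. Let $B^{\rm adm}$ and $B^{\rm brk}$ be the total rates of its admitted and broken leases. Write $x_e$ for the final counter, $x_e^j$ for the counter just after $j$ is admitted, and $w^j_e$ for the weights of $j$'s scheme.

A bound on average delay alone would show that an $O(1/A)$ fraction of the rate is broken. The next lemma gains another factor $A$. A lease can be harmed only where the load later grows $A$-fold, and such early leases make up little of the final load.

**Lemma 2.** $B^{\rm brk}\le(\epsilon/2)B^{\rm adm}$.

*Proof.* Positive weights are at least $1$, so every resource used by an admitted lease has toll below $\sigma$ at that admission. By (4),

$$\sum\nolimits_e w^j_e\,q_e(Ax_e^j)\le\sigma/4\qquad\text{for every admitted }j.\tag{5}$$

Applying this to the last lease that uses $e$ gives $q_e(Ax_e)\le\sigma$.

Call $e$ *busy* if $q_e(x_e)\ge\sigma/(4H)$. For busy $e$, the pair $(4x_e,Ax_e/2)$ satisfies the first two conditions of (3). Its ratio is $2\Lambda$, so it violates the third. In particular,

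$$\frac{x_e}{A}\,q_e(x_e)\le\epsilon\,\frac{x_e}{2}\,q_e(Ax_e/2).\tag{6}$$

Call $j$ *early* on $e$ if $x_e^j<x_e/A$. Actual loads never exceed the final counters, so a broken lease has $\sum_ew^j_eq_e(x_e)>\sigma$. Resources that are not busy contribute at most $\sigma/4$ to this sum. By (5), resources on which $j$ is not early also contribute at most $\sigma/4$. Thus busy resources on which $j$ is early contribute more than $\sigma/2$.

The leases that are early on $e$ place load at most $x_e/A$ on it. Multiplying by $B_j$, summing over broken leases and using (6), we get

$$\frac\sigma2B^{\rm brk}\le\sum_{e\text{ busy}}\frac{x_e}{A}q_e(x_e)\le\epsilon\sum_e\frac{x_e}{2}q_e(Ax_e/2).$$

The leases with $x_e^j\ge x_e/2$ place load at least $x_e/2$ on $e$. The last sum is therefore at most $\sum_jB_j\sum_ew_e^jq_e(Ax_e^j)$, which is at most $\sigma B^{\rm adm}/4$ by (5). □

**Lemma 3.** *Take an offline solution satisfying Assumption 2, and any set of its pairs $(j,\psi)$ with $j$ in the batch and $\sigma\le\sigma(\psi)<2\sigma$. Their total rate $\sum f_{j\psi}B_j$ is at most $(1+48\kappa)B^{\rm adm}$.*

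*Proof.* Let $x_e^*$ be the load of these pairs. They are simultaneously active, so each satisfies $\sum_ew_eq_e(x_e^*)\le2\sigma$. Let $\mathcal E'=\{e:x_e^*<512Ax_e\}$.

Consider such a pair whose request was rejected, and put $a_e=B_jw_e$. Its toll exceeded $\sigma/8$ on arrival, so $\sum_ew_e\phi_e(x_e+a_e)>\sigma/8$. Lemma 1 and (1) give three cases.

- If $x_e<pa_e$, then $\phi_e(x_e+a_e)\le2^{-p}\sigma+q_e(\kappa a_e)/64$.
- If $x_e\ge pa_e$ and $e\notin\mathcal E'$, then $\phi_e(x_e+a_e)\le\phi_e(2x_e)\le2^{-p}\sigma+q_e(x_e^*)/64$.
- If $x_e\ge pa_e$ and $e\in\mathcal E'$, then $\phi_e(x_e+a_e)\le(1+1/p)^p\phi_e(x_e)\le3\phi_e(x_e)$.

Sum these bounds with weights $w_e$. The terms $2^{-p}\sigma$ total at most $\sigma/32$. So do the terms $q_e(\kappa a_e)/64$, by Assumption 2, and so do the terms $q_e(x_e^*)/64$. Hence

$$\sum\nolimits_{e\in\mathcal E'}w_e\phi_e(x_e)>\sigma/96.$$

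Let $B^{\rm rej}$ be the total rate of the pairs whose requests were rejected. Multiplying by $f_{j\psi}B_j$ and summing gives

$$\frac{\sigma}{96}B^{\rm rej}\le\sum_{e\in\mathcal E'}x_e^*\phi_e(x_e)\le512A\sum_ex_e\phi_e(x_e).$$

By Lemma 1, $\phi_e(z)\ge(z/x_e)^p\phi_e(x_e)$ for $0<z\le x_e$. Therefore

$$\sum_e\frac{x_e\phi_e(x_e)}{p+1}\le\sum_e\int_0^{x_e}\phi_e(z)\,dz\le\sum_{j\text{ admitted}}B_j\sum_ew_e^j\phi_e(x_e^j)\le\frac\sigma4B^{\rm adm}.$$

It follows that $B^{\rm rej}\le48\kappa B^{\rm adm}$. The remaining pairs have total rate at most $B^{\rm adm}$. □

**Theorem 1.** *Algorithm 1 breaks at most an $\epsilon$ fraction of its admitted volume on every run. Under Assumption 1 and truthful bids, its competitive ratio against every offline solution satisfying Assumption 2 is*

$$O\big(\Lambda\cdot\log 2H\cdot\log 2F\cdot\log 2T\cdot\log 2\Delta\big).$$

*Proof.* Durations in a batch differ by less than a factor $2$, so Lemma 2 gives the first claim. It also shows that at least half of each batch's admitted rate is kept.

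There are $\Gamma=O(\log2F\log2T\log2\Delta)$ equally likely draws. Assign each offline pair $(j,\psi)$ to the draw for which

$$\pi\le\frac{v_j}{B_jT_j}<2\pi,\qquad\tau\le T_j<2\tau,\qquad\sigma\le\sigma(\psi)<2\sigma,$$

and $\theta\equiv\lfloor t_j/\tau\rfloor\pmod 3$. Under this draw, $j$ reaches Algorithm 2.

Suppose the pairs assigned to a draw have total rate $B^*$. Their value is at most $4\pi\tau B^*$. By Lemma 3, applied to each batch, the mechanism keeps rate at least $B^*/(2(1+48\kappa))$. Each kept unit of rate is worth at least $\pi\tau$. Averaging over the draws gives expected welfare at least $S(f)/(8(1+48\kappa)\Gamma)$. □

**Theorem 2.** *For every draw, Algorithm 1 is truthful in the bids, individually rational and budget-balanced. Given the numbers $c_{e,i}$, it runs in polynomial time.*

*Proof.* A bid affects the run only through the test $\gamma_j\ge\pi B_jT_j$. Fix the other bids and the draw. Failing the test gives utility $0$. Every passing bid gives the same utility, which is either $0$ or $v_j-\pi B_jT_j$. Bidding $v_j$ is therefore optimal and gives nonnegative utility. Payments are nonnegative.

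For Step 2 of Algorithm 2, join each acceptable edge node to a new sink by a link carrying that node's weighted toll and fixed delay. We need a path of fixed delay at most $D_j-\sigma$ with nearly minimum toll. The algorithm of [21] finds, in polynomial time, a path that meets a delay bound exactly and has at most twice the minimum cost. This is the reduction used in [1]. □

### F. Discussions

**Randomization.** Take one link with $q(x)=x$ and $\epsilon=0$, so that $H=\Lambda=1$, and let values equal volumes. A deterministic mechanism with a finite ratio must admit a first small request of slack $\sigma_0$. Its load is then limited to $\sigma_0$. If requests of slack $\Delta\sigma_0$ and total rate $\Delta\sigma_0$ follow for the same term, its ratio is at least $\Delta$. Logarithmic dependence on $\Delta$ thus requires randomization.

**Offline auctions.** For $\epsilon=1$ we may take $\Lambda=1$. An offline EP can simulate the mechanism and reject the leases that would break. Under Assumptions 1 and 2, this gives a truthful polylogarithmic approximation in which every winner's bound holds. The polynomial losses below are therefore caused by having to commit online.

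## V. Performance Limits

Fix a curve $q$, a slack $\sigma>0$, a bound $H$ and a tolerance $\epsilon$. In this section, $\Lambda=\Lambda(q,\sigma,H,\epsilon)$.

All requests below have the same term of length $1$, the same slack $\sigma$, and value equal to their rate. By splitting requests into copies, we make all rates equal and arbitrarily small. Assumptions 1 and 2 then hold with $F=T=\Delta=1$. Inputs are drawn independently of the algorithm, and expectations cover both the input and the algorithm's coins.

We may assume that $\Lambda$ exceeds a large absolute constant, since otherwise the bounds are trivial. Choose $(x,y)$ satisfying (3) with $\rho=y/x\ge\Lambda/2$, and put $\omega=q(y)/q(x)$. Then

$$\rho\le\omega\le H,\qquad\epsilon\le1/(\rho\omega).\tag{7}$$

### A. Blocks

For a positive integer $n\le\rho$, set

$$s=\lfloor\sigma/q(y)\rfloor,\qquad u=\lfloor\omega/n\rfloor,\qquad M=uy/n.$$

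A *block* consists of $u$ *segments*, each containing $s$ resources with curve $q$ and no fixed delay. A lease *crosses* the block if it uses a whole segment. It *traverses* the block if it uses all segments. Note that $M/x=u\rho/n\ge1$.

A block can carry crossing leases of total rate $M$. One traversing lease, however small, removes almost all of this capacity.

**Lemma 4.**

1. *A block has at most $H/n$ resources.*
2. *Traversing a block at load at most $x$ takes delay at most $\sigma/n$. So does using one segment at load at most $M/u$.*
3. *If a kept lease traverses a block, the kept leases that cross it have total rate at most $(4n^2/\rho)M$.*

*Proof.* Both floors have arguments at least $1$, so

$$\frac{\sigma}{4n\,q(x)}\le us\le\frac{\sigma}{n\,q(x)}\le\frac Hn.$$

Also, $s\,q(M/u)=s\,q(y/n)\le\sigma/n$. This proves the first two claims.

Let $\mu$ be the rate in the third claim. Jensen's inequality gives $us\,q(\mu/u)\le\sigma$, so $q(\mu/u)\le4n\,q(x)$. Since $0<q(x)<\infty$, (1) gives $\mu\le4nxu=(4n^2/\rho)M$. □

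### B. Firm Promises in Networks

**Theorem 3.** *Let $\epsilon=0$. There is a directed network of size $H^{O(1)}$, whose links have curve $q$ or curve $0$, on which every $0$-reliable randomized online algorithm has ratio $\Omega(\Lambda/\log^2 2\Lambda)$. Each request names a source and one edge node, needs no computing resource, and may be routed freely.*

*Proof.* Each request will cross some blocks and traverse others. Serving many requests forces the algorithm to place traversing leases on many blocks, and these leases obstruct later requests.

*Parameters.* Let $m=\lceil4\log\rho\rceil$, $n=4m$ and $J=8mM/x$. Then $8m\le J\le2H^2$. Choose the least $\ell\ge2$ with $W:=401^\ell\ge2m\rho J$, and let $Z=2m-2+\ell=O(\log H)$.

The non-bipartite Ramanujan graphs of [22] provide a $402$-regular graph $G$ with $N=2^{O(Z)}$ vertices and girth greater than $2Z$. All nontrivial eigenvalues of its transition matrix have absolute value at most $2\sqrt{401}/402<1/10$. By the girth bound, a non-backtracking walk of length at most $Z$ is the unique shortest path between its ends. In particular, $N\ge W$.

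*Network.* For every vertex $v$ and $1\le i\le m$, lay out a block $(v,i)$ as a directed path. Consecutive segments are joined by zero-delay links. AP $v$ has a zero-delay link to the start of every segment of $(v,1)$. Edge node $v$ is the end of $(v,1)$.

Add the following *connectors*, each with fixed delay $2\sigma$ and curve $0$:

- *Up:* for adjacent $v,v'$, from the end of each segment of $(v,i)$ to the start of the corresponding segment of $(v',i+1)$.
- *Jump:* for $v,v'$ at distance $\ell$, from the end of each segment of $(v,m)$ to the start of block $(v',m)$.
- *Down:* for adjacent $v,v'$, from the end of block $(v,i+1)$ to the start of block $(v',i)$.

Consider a non-backtracking walk of length $Z$ whose first $m$ vertices are $z_1,\dots,z_m$ and whose last $m$ vertices are $b_m,\dots,b_1$. It defines a request from AP $z_1$ to edge node $b_1$ with delay bound $2\sigma(2m-1)+\sigma$.

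A feasible route has at most $2m-1$ connectors. Without a jump it would need at least $Z\ge2m$. It therefore takes $m-1$ up connectors, one jump and $m-1$ down connectors, in that order. By uniqueness of the shortest path in $G$, it crosses each $(z_i,i)$ and traverses each $(b_i,i)$. Its slack is $\sigma$, and its size is at most $2m\cdot2us\le H$.

*Input.* There are $k=\lfloor N/J\rfloor\ge N/(2J)$ independent phases. A phase draws a uniform non-backtracking walk $z_1,\dots,z_m$, whose blocks $(z_i,i)$ we call its *targets*. It presents the requests of all non-backtracking extensions to length $Z$, with equal rates totalling $M$. By the girth bound, at most a $1/W$ fraction of a phase is required to traverse any given block. None of it is required to traverse its own targets.

*Offline solution.* Spread each phase evenly over the $u$ segment positions of its targets. Discard a request in either of two cases:

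- One of its $2m$ blocks is a target of another phase. This has probability at most $2mk/N\le1/4$.
- One of its $m$ traversed blocks is offered traversing rate above $x$. Its own phase contributes at most $M/W\le x/2$ to such a block, and the others contribute at most $kM/N$ in expectation. By Markov's inequality, this case has probability at most $2mkM/(Nx)\le1/4$.

Every block still in use has either load at most $x$, or only crossing load at most $M/u$ per segment. By Lemma 4 the solution is feasible. Its expected welfare is at least $kM/2$.

*Online algorithm.* Condition on the history before a phase. Let $C_i$ be the set of vertices that occur as $b_i$ in some admitted lease, and let $\beta_i=|C_i|/N$. For a uniform non-backtracking walk $v_1,\dots,v_m$, define

$$P_{\rm in}=\Pr[v_i\in C_i\text{ for all }i],\qquad P_{\rm out}=\Pr[v_i\notin C_i\text{ for all }i].$$

We use the standard spectral estimate for expander walks. The transition matrix followed by projection onto a set of density $\beta$ has operator norm at most $\sqrt\beta+1/10$. A simple random walk from a uniform vertex thus stays in the sets $C_i$ with probability at most $\prod_i(\sqrt{\beta_i}+1/10)$. The same estimate applies to their complements. The walk avoids backtracking with probability at least $(401/402)^m$. Hence

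$$P_{\rm in}P_{\rm out}\le\left[\Big(\frac{402}{401}\Big)^2\Big(\frac12+\frac{\sqrt2}{10}+\frac1{100}\Big)\right]^m\le\Big(\frac23\Big)^m\le\rho^{-2}.$$

If $z_i\in C_i$ for some $i$, then Lemma 4 limits the admitted fraction of the phase to $4n^2/\rho$, because every lease must be kept.

Otherwise, an admitted request either has $b_i\in C_i$ for all $i$ or enlarges some $C_i$. Requests of the first kind contribute an expected fraction at most $\min\{P_{\rm in},P_{\rm out}\}\le1/\rho$. Requests of the second kind contribute at most $1/W$ per new element. Over the whole input, this totals at most $mN/W\le k/\rho$.

The expected online welfare is thus at most $kM(4n^2+2)/\rho$. The ratio is at least $\rho/(8n^2+4)$, and $n=O(\log\rho)$. □

### C. Promises That May Be Broken

An algorithm that may break leases can serve a few phases in full and clear their targets. To defeat this strategy, we create conflicts at every time scale.

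**Theorem 4.** *For every $\epsilon\in[0,1]$, every $\epsilon$-reliable randomized online algorithm has ratio $\Omega(\Lambda/\log^6 2\Lambda)$. This holds on one edge node with at most $H^4$ resource types, all with curve $q$, and with every $r_k^j\in\{0,1\}$.*

*Proof.* Let $h=\lceil\log\rho\rceil$, $m=2h$, $n=hm$ and $N=\lceil M/x\rceil$. Since $\rho$ is large, $n\ge48$ and $\rho\ge2n^2$. Consequently,

$$2n\le N\le2\omega\rho/n^2.\tag{8}$$

*Input.* The phases are the $2^h$ leaves of a complete binary tree, presented from left to right. Each has total rate $M$. Let $g_\nu$ be the number of leaves below each child of an internal node $\nu$.

Node $\nu$ owns $m$ *banks*. Each bank contains $g_\nu$ groups of $N$ blocks. In every group, one block is *marked*, uniformly and independently. The number of resources is $n2^{h-1}Nus\le\rho NH\le H^4$.

A request makes one choice in every bank of every ancestor $\nu$ of its phase:

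- If the phase is in the left subtree of $\nu$, the request traverses one block of the bank.
- If it is in the right subtree, the request uses one segment of one marked block.

A phase presents all combinations of choices with equal total rates. Each request visits $n$ blocks, so its size is at most $H$. The marks of $\nu$ do not affect the input until its left phases have ended.

*Offline solution.* Reject exactly the requests that are assigned to traverse a marked block as a left choice. These form at most an $n/N\le1/2$ fraction of each phase. Unmarked blocks then have load at most $x$, and segments of marked blocks have load at most $M/u$. By Lemma 4 the solution is feasible, with welfare at least $\rho M/2$.

*One tree node.* For a node $\nu$, let

- $X$ be the fraction of its left subtree's offered rate that is admitted,
- $V$ be the fraction of that offered rate that is admitted and broken,
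- $Y$ be the fraction of its right subtree's offered rate that is kept.

We claim that

$$\mathbb E\min\{X,Y\}\le\frac{4mn^2+2}{\rho}+6mN\,\mathbb EV.\tag{9}$$

Call a block of $\nu$ *heavy* if at least an $X/(2m)$ fraction of the left rate offered to it was admitted. Let $\beta_i$ be the fraction of heavy blocks in bank $i$. Admitted requests that use a non-heavy block account for at most an $X/2$ fraction of the left rate. All combinations are offered equally, so

$$X\le2\prod\nolimits_i\beta_i.$$

Let $\beta_i'$ be the fraction of the marked blocks in bank $i$ that are heavy. Given the history up to the end of the left phases, the $\beta_i'$ are independent with means $\beta_i$. Put $Q=\prod_i(4/3-\beta_i')$. Since $\beta(4/3-\beta)\le4/9$, we have $\mathbb E[XQ]\le2(4/9)^m$. Therefore

$$\mathbb E\min\{X,Q\}\le\sqrt{\mathbb E[XQ]}\le\sqrt2\,(4/9)^h\le2/\rho.$$

Call a marked block *guarded* if a kept left lease traverses it. There are two cases.

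- In some bank, more than a third of the marked blocks are heavy and unguarded. All admitted left leases on these blocks are broken, so $V\ge X/(6mN)$.
- Otherwise, the unguarded fraction of marked blocks in bank $i$ is at most $4/3-\beta_i'$. Right requests that use no guarded block of $\nu$ thus form a fraction at most $Q$. By Lemma 4, the guarded blocks of each bank carry kept leases amounting to at most a $4n^2/\rho$ fraction of the right rate. Hence $Y\le Q+4mn^2/\rho$.

In both cases,

$$\min\{X,Y\}\le\min\{X,Q\}+4mn^2/\rho+6mNV.$$

Taking expectations proves (9).

*The whole tree.* Let $U^{\rm kept}$ and $U^{\rm brk}$ be the total kept and broken rates, divided by $M$. Walk from the root to a leaf, always entering the child with more kept rate. The leaf contributes at most $1$, and the child skipped at $\nu$ contributes at most $g_\nu\min\{X_\nu,Y_\nu\}$. Thus

$$U^{\rm kept}\le1+\sum\nolimits_\nu g_\nu\min\{X_\nu,Y_\nu\},$$

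where the sum is over all internal nodes. We have $\sum_\nu g_\nu=h2^{h-1}\le h\rho$ and $\sum_\nu g_\nu V_\nu\le hU^{\rm brk}$. By (9),

$$\mathbb EU^{\rm kept}\le1+4n^3+2h+6nN\,\mathbb EU^{\rm brk}.$$

By (7), $\epsilon\le1/2$, so reliability gives $\mathbb EU^{\rm brk}\le2\epsilon\,\mathbb EU^{\rm kept}$. By (7) and (8), $12nN\epsilon\le24/n\le1/2$. It follows that $\mathbb EU^{\rm kept}=O(n^3)=O(\log^6\rho)$. The offline solution keeps at least $\rho/2$ in the same units. □

## VI. Conclusions

For small single-source leases and every convex delay curve, the headroom is the optimal competitive ratio up to polylogarithmic factors in $H$, $F$, $T$ and $\Delta$. A mechanism that is truthful in the bids attains it. For linear delays, firm promises cost a factor of about $H$, and permission to break an $\epsilon$ fraction reduces this to about $\min\{H,\epsilon^{-1/2}\}$.

The results are asymptotic, with large constants, and have not been evaluated experimentally. With fixed delays, the single logarithm of [1] remains better than our product of logarithms. We do not treat requests with several sources that each need a delay guarantee. It also remains open whether Theorem 4 extends to $\epsilon>0$ when only links congest and routes are freely chosen.

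## References

[1] R. Yu, H. Gu, X. Wang, F. Zhou, G. Xue, and D. Yang, "EA-Market: Empowering Real-Time Big Data Applications with Short-Term Edge SLA Leases," in *IEEE ICCCN*, 2023.

[2] B. Awerbuch, Y. Azar, and S. Plotkin, "Throughput-Competitive On-Line Routing," in *IEEE FOCS*, 1993.

[3] N. Buchbinder and J. Naor, "Online Primal-Dual Algorithms for Covering and Packing," *Math. Oper. Res.*, 2009.

[4] T. Tröbst and R. Udwani, "Almost Tight Bounds for Online Hypergraph Matching," arXiv:2402.08775, 2024.

[5] T-H. H. Chan, S. H.-C. Jiang, Z. G. Tang, and X. Wu, "Online Submodular Maximization Problem with Vector Packing Constraint," arXiv:1706.06922, 2017.

[6] Y. Bartal, A. Fiat, and S. Leonardi, "Lower Bounds for On-Line Graph Problems with Application to On-Line Circuit and Optical Routing," in *ACM STOC*, 1996.

[7] B. Awerbuch, Y. Bartal, A. Fiat, and A. Rosén, "Competitive Non-Preemptive Call Control," in *ACM-SIAM SODA*, 1994.

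[8] B. Awerbuch, Y. Azar, and A. Meyerson, "Reducing Truth-Telling Online Mechanisms to Online Optimization," in *ACM STOC*, 2003.

[9] A. R. Choudhury, S. Das, N. Garg, and A. Kumar, "Rejecting Jobs to Minimize Load and Maximum Flow-Time," in *ACM-SIAM SODA*, 2015.

[10] D. Ferrari and D. C. Verma, "A Scheme for Real-Time Channel Establishment in Wide-Area Networks," *IEEE J. Sel. Areas Commun.*, 1990.

[11] R. Nagarajan, J. Kurose, and D. Towsley, "Local Allocation of End-to-End Quality-of-Service in High-Speed Networks," in *IFIP Workshop on Performance Analysis of ATM Systems*, 1993.

[12] W. Ben-Ameur and A. Ouorou, "Mathematical Models of the Delay Constrained Routing Problem," *Algorithmic Oper. Res.*, 2006.

[13] P. Bonami, D. Mazauric, and Y. Vaxès, "Maximum Flow under Proportional Delay Constraint," *Theor. Comput. Sci.*, 2017.

[14] Q. Liu, H. Zeng, and M. Chen, "Network Utility Maximization under Maximum Delay Constraints and Throughput Requirements," *IEEE/ACM Trans. Netw.*, 2020.

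[15] T. Harks, S. Heinz, and M. E. Pfetsch, "Competitive Online Multicommodity Routing," *Theory Comput. Syst.*, 2009.

[16] A. Blum, A. Gupta, Y. Mansour, and A. Sharma, "Welfare and Profit Maximization with Production Costs," in *IEEE FOCS*, 2011.

[17] A. Fanghänel, S. Geulen, M. Hoefer, and B. Vöcking, "Online Capacity Maximization in Wireless Networks," in *ACM SPAA*, 2010.

[18] C. Tsanikidis and J. Ghaderi, "Near-Optimal Packet Scheduling in Multihop Networks with End-to-End Deadline Constraints," arXiv:2310.19077, 2023.

[19] T. Roughgarden and É. Tardos, "How Bad Is Selfish Routing?" *J. ACM*, 2002.

[20] T. Roughgarden, "The Price of Anarchy Is Independent of the Network Topology," *J. Comput. Syst. Sci.*, 2003.

[21] D. H. Lorenz and D. Raz, "A Simple Efficient Approximation Scheme for the Restricted Shortest Path Problem," *Oper. Res. Lett.*, 2001.

[22] A. Lubotzky, R. Phillips, and P. Sarnak, "Ramanujan Graphs," *Combinatorica*, 1988.
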